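# When Does Gromov–Wasserstein Network Alignment Reduce to Degree Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synthetic Counterfactual Network method aligns networks by applying Gromov–Wasserstein transport to distances between connection profiles. We ask when this alignment merely sorts individuals by degree. We first give a sufficient condition that applies to any pair of networks. We then locate the transition for short-range latent space networks with uniform positions on the $d$-sphere, link range $\varepsilon$, and network-specific sociability of amplitude $\eta$. When $\varepsilon,\eta\to0$ and $\eta^2/\varepsilon^{d+1}\to\lambda<\infty$, the population problem converges to a brittle fracture problem with an explicit cost per unit of crack area. Below a critical $\lambda$, the alignment recovers the latent positions up to an isometry. Above it, the alignment cuts the population into rigid pieces and rearranges them, and at $\lambda=\infty$ it matches degree ranks. Sampling noise alone can cause the same collapse. For two samples from one homogeneous graphon of this class, with mean degree of order $N^\alpha$ and true link probabilities as inputs, the correlation of matched quadratic degrees tends to one if $\alpha<1/2$ and to zero if $\alpha>1/2$. Normalizing the profiles removes the population threshold.

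## 1 Introduction

Transferring information between networks with different members requires deciding who corresponds to whom. Hsiang (2026) does this with the Gromov–Wasserstein (GW) coupling of within-network profile distances, and uses the coupling to impute a counterfactual network. One benchmark in that paper simply matches individuals by degree rank. In the first simulation design the GW method is far better, with an error of 0.0290 against 0.0798. On the village networks the two are nearly indistinguishable, at 0.0238 against 0.0239. This contrast suggests a question:

*"When is the Gromov–Wasserstein alignment just degree matching, and how does it get there from the correct alignment?"*

The GW objective has two parts. The first compares the lengths of matched profiles, which are essentially degrees. The second compares overlaps between profiles, which carry the geometry. When links are local, most pairs of profiles do not overlap. Every pair then contributes to the first part, while only nearby pairs contribute to the second. Theorem 1 turns this observation into a bound for arbitrary networks.

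The geometry gives way even earlier than this count suggests. A coupling can cut the population into large pieces and move each piece rigidly, disturbing only the pairs that straddle a cut. For uniform positions on a sphere, Theorem 2 shows that these are the only limits of couplings with comparably small distortion, and that their cost is an explicit multiple of the cut area.

Theorem 3 deduces a sharp threshold for degree heterogeneity, at amplitude $\eta\asymp\varepsilon^{(d+1)/2}$. Above it, the population imputation can be inconsistent even though the convex hull condition holds exactly and all networks agree up to a factor $1+o(1)$. Theorem 4 treats samples from a single graphon, with true link probabilities as inputs, and finds a collapse threshold at mean degree $\sqrt N$.

Our graphons change as the link range shrinks, so these results do not contradict the fixed-graphon theory of Hsiang (2026). We do not reanalyze the village data, where smoothing may also contribute to the tie.

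### Literature Review

Mémoli (2011) introduced the GW distance and bounded it below by a comparison of eccentricities. The splitting of the quadratic objective in Lemma 1 is known for Euclidean data; see Zhang et al. (2024). A recent preprint (arXiv:2612.37398) observes that the first Frank–Wolfe step for GW solves the eccentricity matching problem. Our results concern global optimizers and identify the transition to that behavior.

For graphons, Wang et al. (2025) prove stability of entropic GW couplings under sufficiently strong regularization. Hsiang (2026) proves identification and consistency when profile distances are comonotone across networks. We know of no earlier description of optimal GW couplings in the short-range limit.

Our limit problem belongs to the variational theory of fracture (Francfort and Marigo, 1998). Nonlocal energies converge to surface energies in Dávila (2002), Gobbino (1998), and García Trillos and Slepčev (2016). Our chaining step adapts the subadditivity argument used by Gobbino (1998) and Esedoğlu and Otto (2015). Chambolle et al. (2007) prove that a brittle body storing no elastic energy is piecewise rigid. Here the unknown is a coupling, it may reverse orientation, and it lives on a sphere. We obtain rigidity directly from the two marginal constraints. Normalizing away degree heterogeneity is familiar from spectral clustering (Qin and Rohe, 2013; Jin, 2015).

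Section 2 gives the general bound, Section 3 solves the population problem, and Section 4 studies sampled networks. The Appendix contains the proofs.

## 2 Alignment and Degree Matching

### 2.1 Setting

A network is a probability measure $\mu_g$ together with a symmetric kernel $f_g$ taking values in $[0,1]$. This includes finite networks with the uniform measure on nodes. We write $g$ for a source, with individuals $x,x'$, and $G$ for the target, with individuals $y,y'$. The profile distance and the GW objective are
$$
d_g^2(x,x')=\|f_g(x,\cdot)-f_g(x',\cdot)\|_{L^2(\mu_g)}^2,\qquad
F(\pi)=\iint\big[d_g^2(x,x')-d_G^2(y,y')\big]^2\,d\pi\,d\pi .
$$
An optimal coupling is a global minimizer of $F$ over $\Pi(\mu_g,\mu_G)$.

Define the *codegree* and the *quadratic degree* by
$$
K_g(x,x')=\int f_g(x,z)f_g(x',z)\,d\mu_g(z),\qquad q_g(x)=K_g(x,x).
$$
If $f_g$ takes only one nonzero value, $q_g$ is proportional to the degree. Let $U_g(x)=\mu_g\{q_g\le q_g(x)\}$ be its rank. Let $m_g(x)=\int K_g(x,x')\,d\mu_g(x')$, with mean $\bar m_g$, and set
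$$
\bar K_g(x,x')=K_g(x,x')-m_g(x)-m_g(x')+\bar m_g,\qquad e_g=q_g-2m_g+\bar m_g .
$$
The centering $K_g\mapsto\bar K_g$ is an orthogonal projection in $L^2$.

### 2.2 A General Collapse Bound

**Lemma 1 (Degree and geometric parts).** *Up to a constant that does not depend on $\pi$,*
$$
F(\pi)=2\operatorname{Var}_\pi\big(e_g(x)-e_G(y)\big)+4\big\|\bar K_g(x,x')-\bar K_G(y,y')\big\|^2_{L^2(\pi\otimes\pi)}. \tag{1}
$$

The balance between the two parts is measured by $\tau_g=\|K_g\|_{L^2}/\operatorname{sd}(q_g)$.

**Theorem 1 (Collapse to degree matching).** *Suppose $q_g$ and $q_G$ are not almost surely constant, and let $\pi$ be optimal.*

*(i) We have*
$$
\operatorname{Corr}_\pi(q_g,q_G)\ge\max_{\pi'}\operatorname{Corr}_{\pi'}(q_g,q_G)-4\tau_g-4\tau_G-10\tau_g\tau_G .
$$

*(ii) Consider a sequence of pairs of networks with $\tau_g,\tau_G\to0$. If the standardized laws of $q_g$ and $q_G$ converge in $W_2$ to non-atomic laws, then $\int|U_g-U_G|\,d\pi\to0$.*

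*(iii) If $f_g$ is the adjacency matrix of a graph on $N$ nodes, then*
$$
\tau_g^2\le\frac{\sum_i\deg_i^3}{N^2\operatorname{Var}(\deg)} .
$$

Suppose the third moment of the degrees is comparable to the cube of their mean. Statement (iii) then says that $\tau_g$ is small whenever the squared coefficient of variation of the degrees is much larger than the edge density.

## 3 Population Problem

### 3.1 Population Model

Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, with area $|\mathbb S|$, geodesic distance $\rho$, and uniform probability measure $\mu$. Its isometries are the maps $T\in O(d+1)$.

**Assumption 1 (Short-range networks).** Every network has latent distribution $\mu$ and pre-treatment graphon
$$
f_g(x,x')=\big[1+\eta a_g(x)+\eta a_g(x')\big]\,\psi\big(\rho(x,x')/\varepsilon\big),
$$
where:

(i) $\psi:[0,\infty)\to[0,1/2]$ is fixed, nonincreasing, positive on $[0,1/2)$, and zero on $(1/2,\infty)$;

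(ii) each $a_g$ is a fixed Lipschitz function with mean zero, and $0\le\eta\|a_g\|_\infty\le1/4$.

The networks share a geography and differ in who is more sociable. The expected degree of $x$ is proportional to $1+2\eta a_g(x)+O(\eta\varepsilon)$, so in the limit degree matching sorts by $a_g$. At $\eta=0$ the networks coincide, and the comonotonicity condition of Hsiang (2026) holds.

The overlap of two profiles at distance $\varepsilon t$ is described by
$$
k(t)=\frac1{|\mathbb S|}\int_{\mathbb R^d}\psi(|z|)\,\psi\big(|z-(t,0,\dots,0)|\big)\,dz .
$$
The function $\psi(|\cdot|)$ is a mixture of indicators of balls, with positive weight on radii arbitrarily close to $1/2$. Hence $k$ is a mixture of volumes of intersections of two balls. It is Lipschitz, it vanishes on $[1,\infty)$, and its derivative is negative and bounded away from zero on compact subsets of $(0,1)$.

### 3.2 The Limit of the Geometric Part

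After rescaling, the second part of (1) is approximately
$$
\mathcal E_\varepsilon(\pi)=\varepsilon^{-d-1}\iint\Big[k\big(\rho(x,x')/\varepsilon\big)-k\big(\rho(y,y')/\varepsilon\big)\Big]^2d\pi\,d\pi,\qquad \pi\in\Pi(\mu,\mu).
$$

**Definition 1 (Piecewise isometry).** A map $u:\mathbb S\to\mathbb S$ belongs to $\mathcal U$ if there are finitely or countably many sets $S_j$ and distinct isometries $T_j$ such that $u=T_j$ on $S_j$, both $\{S_j\}$ and $\{T_jS_j\}$ partition $\mathbb S$ up to null sets, and the *crack area*
$$
\mathcal C(u)=\tfrac12\sum_j\operatorname{Per}(S_j)
$$
is finite. Here $\operatorname{Per}(S)$ is the total variation of $\mathbf 1_S$. We write $\pi_u=(\mathrm{id},u)_\#\mu$.

On the circle, such a map cuts the population into arcs and reassembles them, and $\mathcal C(u)$ counts the cuts.

**Theorem 2 (Fracture limit).** *Let $\beta=|\mathbb S|^{-2}\int_{\mathbb R^d}k(|z|)^2|z_1|\,dz$.*

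*(i) If $\varepsilon\to0$, $\pi_\varepsilon\to\pi$ weakly, and $\mathcal E_\varepsilon(\pi_\varepsilon)$ is bounded, then $\pi=\pi_u$ for some $u\in\mathcal U$, and*
$$
\liminf\mathcal E_\varepsilon(\pi_\varepsilon)\ge2\beta\,\mathcal C(u).
$$

*(ii) For every $u\in\mathcal U$ and every $\varepsilon<1$, we have $\mathcal E_\varepsilon(\pi_u)\le2\beta\,\mathcal C(u)$.*

Thus $\mathcal E_\varepsilon$ Γ-converges to $2\beta\mathcal C$. Soft matching and smooth stretching both have infinite cost in the limit.

### 3.3 The Threshold

Let $D(\pi)=\int[a_g(x)-a_G(y)]^2d\pi$, write $D(u)=D(\pi_u)$, and let $D_0$ be the minimum of $D$ over isometries. Define
$$
\kappa=\frac{\beta}{4k(0)^2},\qquad
\lambda_g=\kappa\,\inf\left\{\frac{\mathcal C(u)}{D_0-D(u)}:\ u\in\mathcal U,\ D(u)<D_0\right\},
$$
with $\inf\emptyset=\infty$.

**Theorem 3 (From correct alignment to degree matching).** *Let Assumption 1 hold, with $\varepsilon,\eta\to0$ and $\eta^2/\varepsilon^{d+1}\to\lambda\in[0,\infty]$. Let $\pi$ be any weak limit point of optimal couplings.*

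*(i) We have $\lambda_g>0$. Moreover, $\lambda_g<\infty$ if and only if no isometry $T$ makes $(a_g(x),a_G(Tx))$ comonotone.*

*(ii) If $\lambda<\infty$, then $\pi=\pi_u$, where $u$ minimizes*
$$
\lambda D(u)+\kappa\,\mathcal C(u)\quad\text{over }\mathcal U. \tag{2}
$$
*If $\lambda<\lambda_g$, then $u$ is an isometry. If $\lambda>\lambda_g$, then $u$ differs from every isometry on a set of measure at least $\min\{1/2,c\lambda^{-d}\}$, where $c>0$ does not depend on $\lambda$.*

*(iii) If $\lambda=\infty$, then $(a_g(x),a_G(y))$ is comonotone under $\pi$.*

In this model, with nonconstant $a_g$ and $a_G$, Theorem 1 gives collapse only for $\eta^2\gg\varepsilon^d$. Cracking lowers the true threshold by a further factor of $\varepsilon$. The transition is also abrupt: the misplaced fraction stays bounded away from zero as $\lambda\downarrow\lambda_g$.

**Example 1 (An exact critical value).** In this example $\pi$ is the usual constant. Take $d=1$, let $\psi$ be constant on $[0,1/2]$, and let $a_g=\cos t$ and $a_G=\cos2t$. Then $k(t)/k(0)=(1-t)_+$, $\kappa=1/(96\pi^2)$, and $D_0=1$.

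No map has exactly one cut. Up to an isometry, a map with two cuts reverses one arc. Center that arc at the origin, call it $[-\ell,\ell]$, and write $a_g=\cos(t+c)$. Then $a_G\circ u$ equals $\cos(\varphi+2t)$ outside the arc and $\cos(\varphi-2t)$ inside it, for some $\varphi$. Direct integration gives
$$
D_0-D(u)=-\frac{8}{3\pi}\sin c\,\sin\varphi\,\sin^3\ell .
$$
The best ratio with two cuts is therefore $3\pi/4$. With three or more cuts the ratio is at least $3$, because $D\ge0$. Hence $\lambda_g=1/(128\pi)$, and the alignment breaks at $\eta\approx0.05\,\varepsilon$.

### 3.4 Consequences for the Counterfactual Network

The population imputation of Hsiang (2026) is $\tilde P=\sum_{g<G}\delta_g\tilde Q_g$, with convex weights $\delta$. Here $\tilde Q_g(y,y')$ is the conditional expectation of the source's post-treatment graphon given $(y,y')$, under two independent draws from the optimal coupling.

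**Corollary 1 (Imputation).** *In the setting of Theorem 3, let $a_G$ be a convex combination of the sources' $a_g$. Suppose the treatment gives every network the graphon $P=h(\rho)$, with $h$ fixed, continuous and strictly decreasing. Then the convex hull condition holds exactly in both periods. For any choice of convex weights:*

*(i) if $\lambda<\min_g\lambda_g$, then $\|\tilde P-P\|_{L^2}\to0$;*

*(ii) if $\lambda>\max_g\lambda_g$, then $\liminf\|\tilde P-P\|_{L^2}>0$.*

There is a simple repair. The *normalized* GW problem scales each profile to unit length before computing distances. That is, it replaces $d_g^2$ by $2-2K_g(x,x')/\sqrt{q_g(x)q_g(x')}$.

**Proposition 1 (Normalized profiles).** *Let Assumption 1 hold and $\varepsilon\to0$, with $\eta$ not necessarily vanishing. Every limit point of optimal couplings for the normalized problem is induced by an isometry. In particular, the imputation of Corollary 1 is then consistent for every $\lambda$.*

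Proposition 1 recovers the geography only up to an isometry. If the post-treatment graphon is not isometry invariant, that finite-dimensional ambiguity must be resolved separately.

## 4 Large Sample Theory

Even when two networks have the same graphon, their sampled degrees fluctuate independently.

**Assumption 2 (Sampling design).** The source and target are independent samples from the same graphon of Assumption 1, so $a_g=a_G=a$, where $a$ may be zero. In addition:

(i) $N_G=N\to\infty$ and $N_g/N\to\theta\in(0,\infty)$;

(ii) $n:=N\varepsilon^d=N^\alpha$ for some $\alpha\in(0,1)$, and $\eta=n^{-1/2}$;

(iii) profile distances are computed from the true link probabilities at the sampled positions.

The mean degree has order $n$. Condition (iii) is the oracle procedure of Hsiang (2026), so no denoising error is involved. For a coupling $\hat\pi$ of source positions $\xi$ and target positions $\zeta$, let
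$$
\operatorname{err}(\hat\pi)=\min_{T\in O(d+1)}\int\rho(T\xi,\zeta)\,d\hat\pi .
$$

**Theorem 4 (The $\sqrt N$ threshold).** *Let Assumption 2 hold and let $\hat\pi$ be any optimal coupling. All limits are in probability.*

*(i) If $\alpha<1/2$, then $\int|U_g-U_G|\,d\hat\pi\to0$. If also $a=0$, then $\operatorname{Corr}_{\hat\pi}(q_g,q_G)\to1$. If instead $a\ne0$ and $\theta\ne1$, there is $c>0$ with $\mathbb P(\operatorname{err}(\hat\pi)>c)\to1$.*

*(ii) If $\alpha>1/2$ and $a=0$, then $\operatorname{Corr}_{\hat\pi}(q_g,q_G)\to0$.*

*(iii) If $\alpha>(d+1)/(2d+1)$, then $\operatorname{err}(\hat\pi)\to0$.*

*(iv) If $d\ge2$, $\alpha>1/3$, and $\hat\pi$ is instead optimal for the normalized problem, then $\operatorname{err}(\hat\pi)\to0$.*

The exponent $1/2$ is therefore sharp for collapse onto degree noise. For $d\ge2$, $1/3<\alpha<1/2$, $a\ne0$ and $\theta\ne1$, the original alignment is inconsistent and the normalized one is consistent. We do not determine whether the original alignment is consistent for $1/2\le\alpha\le(d+1)/(2d+1)$.

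## Appendix

## A Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $d_g^2(x,x')=e_g(x)+e_g(x')-2\bar K_g(x,x')$. Substitute this into $F$ and expand the square. The cross terms vanish because $\bar K_g$ and $\bar K_G$ have zero row means. What remains is (1) plus the constant $4(\int e_g\,d\mu_g-\int e_G\,d\mu_G)^2$. □

**Proof of statement (i).** Write $c_g=\|K_g\|_{L^2}$ and $v_g=\operatorname{sd}(q_g)$. By (1), an optimal coupling maximizes
$$
\operatorname{Cov}_\pi(e_g,e_G)+2\iint\bar K_g\bar K_G\,d\pi\,d\pi .
$$
Both kernels are positive semidefinite, so the double integral lies in $[0,c_gc_G]$. Since $\operatorname{sd}(m_g)\le c_g$, every coupling satisfies
$$
|\operatorname{Cov}(e_g,e_G)-\operatorname{Cov}(q_g,q_G)|\le2c_gv_G+2v_gc_G+4c_gc_G .
$$
Apply these bounds to $\pi$ and to any competitor $\pi'$, and divide by $v_gv_G$.

**Proof of statement (ii).** By (i) and convergence in $W_2$, every limit of the joint law of the standardized pair maximizes the covariance given its marginals. It is therefore the quantile coupling. The limiting distribution functions are continuous, so the distribution functions converge uniformly. Hence the two ranks agree in the limit.

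**Proof of statement (iii).** For an adjacency matrix $A$, we have $c_g^2=N^{-4}\operatorname{tr}A^4$ and $v_g^2=N^{-2}\operatorname{Var}(\deg)$. Moreover,
$$
\operatorname{tr}A^4\le\sum_{i,j}A_{ij}\deg_i\deg_j\le\sum_i\deg_i^3 .\qquad\square
$$

### A.2 Proof of Theorem 2

The proof has three steps:

- Lemma A.1 measures perimeter along a random great circle.
- Lemma A.2 shows that a limit coupling stretches few nearby pairs.
- Lemma A.3 shows that such a coupling is a piecewise isometry.

Under $\mu\otimes\mu$, the distance $\rho$ has density $w(s)=\omega\sin^{d-1}s$, where $\omega$ is the area of the unit sphere of $\mathbb R^d$ divided by $|\mathbb S|$. Let $\gamma_t$ be a unit-speed great circle with uniform starting point and direction. Then $(\gamma_t,\gamma_{t+s})$ is a uniform pair at distance $s$.

Given a coupling $\pi$ and finitely many times $t$, draw the points $y_t$ independently from the conditional laws of $y$ given $x=\gamma_t$. Define
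$$
p_\pi(s)=\mathbb P\big(\rho(y_0,y_s)>s\big),\qquad L(\pi)=\sup_{0<s<1}\frac{p_\pi(s)}s .
$$
Let $\pi^\top$ be $\pi$ with its coordinates exchanged. With $V$ uniform on the unit sphere of $\mathbb R^d$, put
$$
c_d=\frac{\mathbb E|V_1|}{|\mathbb S|},\qquad \sigma=\omega\int_0^1k(z)^2z^d\,dz .
$$
Polar coordinates give $\sigma c_d=\beta$.

**Lemma A.1 (Perimeter along great circles).** *Let $\{S_j\}$ be a countable partition, let $\mathcal C=\frac12\sum_j\operatorname{Per}(S_j)\in[0,\infty]$, and let $r(s)$ be the probability that $\gamma_0$ and $\gamma_s$ lie in different pieces. Then $r(s)\le c_d\,s\,\mathcal C$ for all $s$, and $r(s)/s\to c_d\,\mathcal C$ as $s\to0$.*

*Proof.* This is the spherical form of the formula of Dávila (2002). Put $r_v(s)=\mathbb E|v(\gamma_0)-v(\gamma_s)|$. For smooth $v$, integrating along $\gamma$ gives $r_v(s)/s\le c_d\operatorname{TV}(v)$, with equality in the limit $s\to0$.

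For $v=\mathbf 1_S$, let $v_i$ be averages of rotated copies of $v$ against a smooth approximate identity on $SO(d+1)$. Then $v_i\to v$ in $L^1$. Convexity and rotation invariance give $r_{v_i}\le r_v$ and $\operatorname{TV}(v_i)\le\operatorname{TV}(v)$. Lower semicontinuity then gives $\operatorname{TV}(v_i)\to\operatorname{TV}(v)$. Hence both the bound and the limit extend to $v$.

Finally, $r=\frac12\sum_jr_{\mathbf 1_{S_j}}$. Summing gives the bound, and Fatou's lemma gives the limit. □

**Lemma A.2 (Chaining).** *Under the hypotheses of Theorem 2(i), $\pi=\pi_u$ for an almost everywhere invertible map $u$, and*
$$
\liminf\mathcal E_\varepsilon(\pi_\varepsilon)\ge\sigma\big[L(\pi)+L(\pi^\top)\big].
$$

*Proof.* Draw the $y_t$ using $\pi_\varepsilon$. For $z\in(0,1)$, put $X_z=\rho(y_0,y_{\varepsilon z})/\varepsilon$, and call this step *broken* if $X_z\ge1$. Define
$$
b_\varepsilon(z)=\varepsilon^{-1}\mathbb P(X_z\ge1),\qquad t_\varepsilon(z)=\mathbb E\big[(X_z-z)_+\mathbf 1\{X_z<1\}\big].
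$$
The pairs with $\rho(x,x')<\varepsilon\le\rho(y,y')$ contribute
$$
(1+o(1))\,\omega\int_0^1k(z)^2z^{d-1}b_\varepsilon(z)\,dz \tag{3}
$$
to $\mathcal E_\varepsilon(\pi_\varepsilon)$. Also $\int_0^1z^{d-1}\mathbb E[k(z)-k(X_z)]^2dz=O(\varepsilon)$. Since $k$ is strictly decreasing on $[0,1]$, it follows that $\int_0^1z^{d-1}t_\varepsilon(z)\,dz\to0$.

*The limit is a map.* Because (3) is bounded, $\int_{1/4}^{1/2}\mathbb E\rho(y_0,y_{\varepsilon z})\,dz\le C\varepsilon$. Fix $s\in(0,1)$ and chain $\ell=\lceil s/\varepsilon\rceil$ steps. The triangle inequality gives
$$
\int_{1/4}^{1/2}\mathbb E\rho(y_0,y_{\ell\varepsilon z})\,dz\le C\ell\varepsilon .
$$
The left side is the $\pi_\varepsilon\otimes\pi_\varepsilon$ integral of $\rho(y,y')$ times a function of $\rho(x,x')$. That function converges in $L^1(w)$ to a bounded, piecewise continuous limit. Hence, under $\pi$,
$$
\int_{1/4}^{1/2}\mathbb E\rho(y_0,y_{sz})\,dz\le Cs .
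$$
Let $u(x)=\mathbb E_\pi[y\mid x]\in\mathbb R^{d+1}$. Under $\pi$,
$$
1-\mathbb E\rho(y_0,y_t)\le\mathbb E\langle y_0,y_t\rangle=\mathbb E\langle u(\gamma_0),u(\gamma_t)\rangle\le\|u\|_{L^2}^2 .
$$
Letting $s\to0$ gives $\|u\|_{L^2}=1$, so $y=u(x)$ almost surely. The same argument for $\pi^\top$ shows that $u$ is invertible.

Approximating $u$ in $L^1(\mu)$ by continuous functions gives $\int\langle y,u(x)\rangle\,d\pi_\varepsilon\to1$. Consequently, whenever $s_\varepsilon\to s$, the pair $(y_0,y_{s_\varepsilon})$ drawn using $\pi_\varepsilon$ converges in law to $(u(\gamma_0),u(\gamma_s))$.

*The lower bound.* Fix $s,z\in(0,1)$ and $\delta>0$, and chain $\ell=\lfloor s/(\varepsilon z)\rfloor$ steps of length $\varepsilon z$. If $\rho(y_0,y_{\ell\varepsilon z})>s+\delta$, then either some step is broken or the unbroken steps have total excess length above $\delta$. A union bound and Markov's inequality give
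$$
\mathbb P\big(\rho(y_0,y_{\ell\varepsilon z})>s+\delta\big)\le\frac sz\Big[b_\varepsilon(z)+\frac{t_\varepsilon(z)}\delta\Big].
$$
Multiply by $\omega k(z)^2z^d/s$ and integrate over $z$. Apply the portmanteau theorem and Fatou's lemma, and then let $\delta\to0$. The lower limit of (3) is at least $\sigma p_\pi(s)/s$ for every $s$, and hence at least $\sigma L(\pi)$.

The disjoint set of pairs with $\rho(y,y')<\varepsilon\le\rho(x,x')$ contributes $\sigma L(\pi^\top)$ in the same way. □

**Lemma A.3 (Piecewise rigidity).** *Let $u$ be measure preserving and almost everywhere invertible, with $L(\pi_u)+L(\pi_u^\top)<\infty$. Then $u\in\mathcal U$ and $L(\pi_u)=L(\pi_u^\top)=c_d\,\mathcal C(u)$.*

*Proof.* Call a pair *bad* if $\rho(ux,ux')\ne\rho(x,x')$. A bad pair with $\rho(x,x')<s$ is either stretched by $u$, or its image is a pair at distance less than $s$ that is stretched by $u^{-1}$. Therefore
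$$
(\mu\otimes\mu)\{\text{bad pairs with }\rho(x,x')<s\}\le\int_0^s(p_{\pi_u}+p_{\pi_u^\top})\,w\le Cs^{d+1}. \tag{4}
$$

*Finding the pieces.* Draw $x_0\sim\mu$, and draw $x_1,\dots,x_{d+1}$ independently and uniformly from the cap $B(x_0,s/2)$. Each pair of these points is within distance $s$ and has density at most $Cs^{-d}$. By (4), with probability at least $1-Cs$ no pair is bad.

On that event the points and their images have the same Gram matrix. The points $x_1,\dots,x_{d+1}$ are almost surely a basis. They therefore determine an isometry $T$ with $u(x_i)=Tx_i$, and also $u(x_0)=Tx_0$. The conditional law of $x_0$ given the other points is absolutely continuous. So, almost surely on this event, the set $\{u=T\}$ has positive measure.

Distinct isometries agree only on a null set. Hence only countably many sets $S_j=\{u=T_j\}$ have positive measure. They cover all but $Cs$ of the sphere for every $s$, so they partition it up to a null set. Their images do too, because $u$ is invertible.

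For $i\ne j$, the bilinear form $\langle T_ix,T_jx'\rangle-\langle x,x'\rangle$ is nonzero. Thus almost every pair in different pieces is bad, and (4) gives $\int_0^sr\,w\le Cs^{d+1}$. By Lemma A.1, $\mathcal C(u)<\infty$.

*Identifying $L$.* Only pairs in different pieces can be stretched, so $p_{\pi_u}\le r$ and $L(\pi_u)\le c_d\mathcal C(u)$. By Lemma A.1, the reverse inequality follows once we show
$$
\int_0^s(r-p_{\pi_u})\,w=o(s^{d+1}). \tag{5}
$$
The left side is the measure of the pairs in different pieces with $\rho(ux,ux')\le\rho(x,x')<s$. Pairs involving a piece of index above $J$ contribute at most $Cs^{d+1}\sum_{j>J}\operatorname{Per}(S_j)$. It therefore suffices to treat $x\in S_i$ and $x'\in S_j$ for fixed $i\ne j$.

Such a pair has $\rho(T_ix,T_jx)\le2s$. So $x$ lies within $O(s)$ of the fixed set $\Sigma\subset\mathbb S$ of $R=T_i^{-1}T_j$. If $\Sigma$ is empty or has codimension at least two, the contribution is $O(s^{d+2})$.

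Otherwise $R$ is the reflection in the great hypersphere $\Sigma$. Since $u$ is invertible, $S_i$ is essentially disjoint from $S_j\cup RS_j$. At $\mathcal H^{d-1}$-almost every point of $\Sigma$, a set of finite perimeter has density zero or one from each side (Ambrosio et al., 2000, Theorem 3.77). If $S_j$ has density one from some side, then $S_j\cup RS_j$ has density one, and $S_i$ has density zero. Thus one of $S_i,S_j$ has density zero at almost every point of $\Sigma$. By dominated convergence, the contribution is at most
$$
Cs^{1-d}\int_\Sigma\mu\big(S_i\cap B(\zeta,Cs)\big)\,\mu\big(S_j\cap B(\zeta,Cs)\big)\,d\mathcal H^{d-1}(\zeta)=o(s^{d+1}).
$$
This proves (5). The same argument applies to $u^{-1}$, whose pieces $T_jS_j$ have the same perimeters. □

**Proof of Theorem 2.** Statement (i) follows from Lemmas A.2 and A.3. For statement (ii), the integrand of $\mathcal E_\varepsilon(\pi_u)$ vanishes on pairs in the same piece. On other pairs it is at most $k(\rho(x,x')/\varepsilon)^2+k(\rho(y,y')/\varepsilon)^2$. Apply Lemma A.1 to both partitions and use $w(s)\le\omega s^{d-1}$. □

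### A.3 Proofs of Theorem 3, Corollary 1 and Proposition 1

**Lemma A.4 (Expansion of the objective).** *Let $\varepsilon,\eta\to0$ and $\lambda_\varepsilon=\eta^2/\varepsilon^{d+1}$. Uniformly in $\pi$, the right side of (1) divided by $32k(0)^2\varepsilon^{3d+1}$ equals*
$$
\lambda_\varepsilon\big[D(\pi)+o(1)\big]+\frac1{8k(0)^2}\Big[\mathcal E_\varepsilon(\pi)^{1/2}+O\big(\lambda_\varepsilon^{1/2}\varepsilon^{d/2}+\varepsilon^{3/2}\big)\Big]^2 .
$$

*Proof.* On a cap of radius $2\varepsilon$, normal coordinates distort distances and volumes by a factor $1+O(\varepsilon^2)$. Since $\psi$ is monotone,
$$
K_g(x,x')=\varepsilon^d\Big[k\big(\rho(x,x')/\varepsilon\big)+O(\eta+\varepsilon^2)\mathbf 1\{\rho(x,x')\le\varepsilon\}\Big]. \tag{6}
$$
The remainder has $L^2$ norm $O((\eta+\varepsilon^2)\varepsilon^{3d/2})$, and centering does not increase it. The difference of the main terms for $g$ and $G$ has zero row means, so centering leaves it unchanged. This gives the second summand.

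At $\eta=0$, both $q_g$ and $m_g$ are exactly constant. Turning on $\eta$ changes $q_g$ by $4k(0)\eta\varepsilon^d[a_g+o(1)]$ and changes $m_g$ by $O(\eta\varepsilon^{2d})$. Hence
$$
\operatorname{Var}_\pi(e_g-e_G)=16k(0)^2\eta^2\varepsilon^{2d}\,[D(\pi)+o(1)],
$$
which gives the first summand. □

**Lemma A.5 (Density).** *The couplings $\pi_u$, $u\in\mathcal U$, are weakly dense in $\Pi(\mu,\mu)$.*

*Proof.* We use the classical approximation by permutations of cubes. Partition $\mathbb S$ into $\ell$ cells $A_i$ of equal measure, small diameter and null boundary. The sphere is locally almost Euclidean. So for small $t$, all but an arbitrarily small fraction of each cell can be filled by the same large number $J$ of disjoint congruent copies of the tile $\exp_x([0,t]^d)$.

The matrix $(\ell\,\pi(A_i\times A_{i'}))$ is doubly stochastic. By Birkhoff's theorem it is close to an average of $J$ permutation matrices. Move the $j$-th tiles of the cells isometrically according to the $j$-th permutation, and fix everything else. The resulting map lies in $\mathcal U$, and its coupling is close to $\pi$. □

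**Proof of Theorem 3(i).** Let $u\in\mathcal U$ have largest piece $S_1$, and put $v=1-\mu(S_1)$. By Lemma A.1,
$$
v\le1-\sum_j\mu(S_j)^2=\int r\,w\le C\,\mathcal C(u).
$$
Since $u=T_1$ on $S_1$,
$$
D_0-D(u)\le D(T_1)-D(u)\le Cv. \tag{7}
$$
Together these give $\lambda_g>0$. By Lemma A.5, $\lambda_g<\infty$ exactly when $\min_\pi D(\pi)<D_0$. The minimizers of $D$ are precisely the couplings under which $(a_g,a_G)$ is comonotone.

**Proof of Theorem 3(ii).** Compare an optimal $\pi_\varepsilon$ with the identity in Lemma A.4. This shows that $\mathcal E_\varepsilon(\pi_\varepsilon)$ is bounded, so $\pi=\pi_u$ by Theorem 2(i). Now compare $\pi_\varepsilon$ with $\pi_{u'}$ for any $u'\in\mathcal U$. Both parts of Theorem 2 and the continuity of $D$ show that $u$ minimizes (2).

If $\lambda<\lambda_g$, every map with $\mathcal C>0$ has value above $\lambda D_0$. Hence $\mathcal C(u)=0$, so $v=0$ and $u$ is an isometry.

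If $\lambda>\lambda_g$, some map has value below $\lambda D_0$, so $v>0$. Minimality and (7) give $\kappa\,\mathcal C(u)\le C\lambda v$. When $v\le1/2$, the isoperimetric inequality for $S_1$ gives $\mathcal C(u)\ge cv^{(d-1)/d}$. Thus $v\ge c'\lambda^{-d}$. Finally, $u$ differs from each isometry on a set of measure at least $v$.

**Proof of Theorem 3(iii).** Divide the expansion in Lemma A.4 by $\lambda_\varepsilon$ and compare $\pi_\varepsilon$ with a fixed $\pi_{u'}$. This gives $D(\pi)\le D(u')$ for every $u'\in\mathcal U$. By Lemma A.5, $\pi$ minimizes $D$. □

**Proof of Corollary 1.** The convex hull condition holds because $f_g$ is affine in $a_g$. Let
$$
H(\pi)=\iint[P(x,x')-P(y,y')]^2\,d\pi\,d\pi .
$$
This functional is weakly continuous. It vanishes exactly when $\pi$ preserves inner products on its support, that is, when $\pi$ is induced by an isometry. If $\pi_g$ is the coupling used for source $g$, then
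$$
\|\tilde Q_g-P\|_{L^2}^2\le H(\pi_g),\qquad \langle P,P-\tilde Q_g\rangle_{L^2}=\tfrac12H(\pi_g).
$$
The first relation is Jensen's inequality, and the second holds because both marginals equal $\mu$. The first proves (i). The second gives $\|\tilde P-P\|_{L^2}\ge\min_gH(\pi_g)/(2\|P\|_{L^2})$, which proves (ii) by Theorem 3. □

**Proof of Proposition 1.** The function $a_g$ is Lipschitz. So for $\rho(x,x')\le\varepsilon$, all sociability factors entering $K_g(x,x')$, $q_g(x)$ and $q_g(x')$ equal $1+2\eta a_g(x)+O(\varepsilon)$. Hence
$$
\frac{K_g(x,x')}{\sqrt{q_g(x)q_g(x')}}=\frac{k(\rho(x,x')/\varepsilon)}{k(0)}+O(\varepsilon)\mathbf 1\{\rho(x,x')\le\varepsilon\}.
$$
The square root of the normalized objective is therefore
$$
\varepsilon^{(d+1)/2}\big[2\mathcal E_\varepsilon(\pi)^{1/2}/k(0)+O(\varepsilon^{1/2})\big].
$$
Comparison with the identity gives $\mathcal E_\varepsilon(\pi_\varepsilon)=O(\varepsilon)$. Theorem 2(i) then gives $\mathcal C(u)=0$ for every limit. □

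### A.4 Proof of Theorem 4

Here $K_g,q_g,m_g,e_g$ refer to the sampled network, with empirical measure $\nu_g$. We use (6), Bernstein's inequality and a union bound. With probability tending to one, all sampled $\xi,\xi'$ satisfy $\nu_g(B(\xi,\varepsilon))\le C\varepsilon^d$ and
$$
K_g(\xi,\xi')=\varepsilon^d\Big[k\big(\rho(\xi,\xi')/\varepsilon\big)+O\big(\sqrt{\log N/n}+\varepsilon^2\big)\mathbf 1\{\rho(\xi,\xi')\le\varepsilon\}\Big]. \tag{8}
$$
The same holds for $G$. Let $q^0=\int\psi(\rho(x,z)/\varepsilon)^2d\mu(z)$, and define on all of $\mathbb S$
$$
Y_g(x)=\sqrt n\,\varepsilon^{-d}\,[q_g(x)-q^0].
$$

Condition on the positions of two sampled individuals. Their neighborhoods are disjoint with probability tending to one. By the central limit theorem, their values of $Y_g$ are asymptotically normal and independent, and their fourth moments are bounded. Chebyshev's inequality then shows that the empirical laws of $(\xi,Y_g(\xi))$ and $(\zeta,Y_G(\zeta))$ converge in $W_2$, in probability, to the laws of
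$$
\big(x,\ \chi_1a(x)+\chi_2\theta^{-1/2}Z\big)\qquad\text{and}\qquad\big(x,\ \chi_1a(x)+\chi_2Z\big). \tag{9}
$$
Here $x\sim\mu$, $Z$ is an independent standard normal variable, $\chi_1=4k(0)$, and $\chi_2^2=|\mathbb S|^{-1}\int_{\mathbb R^d}\psi(|z|)^4dz$. In particular, $\operatorname{sd}(q_g)\asymp\varepsilon^dn^{-1/2}$.

**Proof of statement (i).** By (8), $\|K_g\|_{L^2}=O_p(\varepsilon^{3d/2})$. Hence $\tau_g^2$ and $\tau_G^2$ are $O_p(n^2/N)$, which tends to zero. Theorem 1 gives the rank statement. When $a=0$, both limits in (9) are normal, so the correlation tends to one.

Now let $a\ne0$ and $\theta\ne1$. Every limit of $(\xi,Y_g,\zeta,Y_G)$ has the marginals (9) and satisfies $Y_G=\Phi(Y_g)$, where $\Phi$ is the increasing quantile map. Suppose that $\zeta=T\xi$ in such a limit. Conditionally on $\xi$, the map $\Phi$ sends a normal law of variance $\chi_2^2/\theta$ to a normal law of variance $\chi_2^2$. So $\Phi$ is affine with slope $\sqrt\theta$. Comparing unconditional variances gives
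$$
\chi_1^2\operatorname{Var}(a)+\chi_2^2=\theta\chi_1^2\operatorname{Var}(a)+\chi_2^2,
$$
a contradiction. The joint laws with these marginals and this relation form a compact set. On it $\operatorname{err}$ is continuous and positive, which proves the claim.

**A distortion bound for the remaining statements.** Let $W=\max\{W_2(\nu_g,\mu),W_2(\nu_G,\mu)\}$. The standard matching bound on the sphere is
$$
W^2=O_p\big(N^{-2/\max\{d,2\}}\log N\big)
$$
(Ajtai et al., 1984; Borda, 2023). Put $\Delta=\sqrt{\log N/n}+\varepsilon^2+W/\varepsilon$.

Consider any law of $(x,\xi,\zeta,y)$ in which $(x,\xi)$ is $W_2$-optimal between $\mu$ and $\nu_g$, and $(y,\zeta)$ is $W_2$-optimal between $\mu$ and $\nu_G$. Let $\tilde\pi$ be the law of $(x,y)$. The function $k$ is Lipschitz, and the relevant $\varepsilon$-caps have mass $O(\varepsilon^d)$ under both $\mu$ and $\nu_g$. Together with (8), this gives
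$$
\big\|K_g(\xi,\xi')-\varepsilon^dk(\rho(x,x')/\varepsilon)\big\|_{L^2}\le C\varepsilon^{3d/2}\Delta ,
$$
and likewise for $G$. Taking row means and centering, we obtain
$$
\operatorname{sd}(m_g)\le C\varepsilon^{3d/2}\Delta,\qquad
\|\bar K_g-\bar K_G\|_{L^2}=\varepsilon^{3d/2}\big[(\varepsilon\mathcal E_\varepsilon(\tilde\pi))^{1/2}+O(\Delta)\big].
$$
The first part of (1) is therefore $O_p(\varepsilon^{2d}/n+\varepsilon^{3d}\Delta^2)$ for every coupling.

Extend $\hat\pi$ to such a law by gluing, and compare it with the law obtained by gluing along $x=y$. This yields
$$
\varepsilon\,\mathcal E_\varepsilon(\tilde\pi)=O_p\big(N/n^2+\Delta^2\big). \tag{10}
$$
For the normalized problem, (8) gives the same approximation for $K_g/\sqrt{q_g(\xi)q_g(\xi')}$, up to the factor $\varepsilon^dk(0)$, and there is no degree part. Hence (10) holds for that problem without the term $N/n^2$.

**Proof of statement (ii).** When $\alpha>1/2$, there is $c\in(0,1)$ such that both $\varepsilon\mathcal E_\varepsilon(\tilde\pi)$ and $W^2/\varepsilon^2$ are at most $N^{-c}$ with probability tending to one. Let $M=\lceil\log^3N\rceil$. A *chain* is a sequence of $M$ equally spaced points on a great circle, with spacing in $[\varepsilon/8,\varepsilon/4]$.

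*The coupling sends chains close to chains.* Condition on the samples. Draw $s$ uniformly from $[\varepsilon/8,\varepsilon/4]$ and put $x_j=\gamma_{js}$. Draw $(\xi_j,\zeta_j,y_j)$ independently from the glued law given $x_j$.

The derivative of $k$ is bounded away from zero on $[1/16,3/4]$. So by Markov's inequality, outside an event of probability $CMN^{-c/2}$, all of
$$
|\rho(y_j,y_{j+1})-s|,\qquad|\rho(y_j,y_{j+2})-2s|,\qquad\rho(x_j,\xi_j),\qquad\rho(y_j,\zeta_j)
$$
are at most $N^{-c/4}\varepsilon$. By the law of cosines, the polygon $(y_j)$ then turns by $O(N^{-c/8})$ at each vertex. Thus both $(\xi_j)$ and $(\zeta_j)$ lie pointwise within $O(M^2N^{-c/8}\varepsilon)$ of chains.

*Degrees are uncorrelated along every pair of chains.* Fix a deterministic family of $N^{O(1)}$ chains that approximates every chain pointwise within $\varepsilon/N$. Call their points grid points. By Bernstein's inequality and a union bound, the following hold with probability tending to one.

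(a) At sampled points and grid points, $|Y_g|$ and $|Y_G|$ are at most $C\sqrt{\log N}$.

(b) Between a sampled point and a grid point within $N^{-c/9}\varepsilon$ of it, each field changes by at most $N^{-c'}$, for some $c'>0$. Indeed, such an increment has variance $O(N^{-c/9})$ and summands of size $O(n^{-1/2})$. It is centered, apart from the sampled point's own summand.

(c) Every two chains $(x'_j),(y'_j)$ in the family satisfy
$$
\Big|\frac1M\sum_jY_g(x'_j)Y_G(y'_j)\Big|\le\frac{C\log N}{\sqrt M}.
$$

For (c), condition on a source sample satisfying (a). Each target individual is within range of a bounded number of the $y'_j$. The average is then a sum of $N$ independent centered variables of size $O(\sqrt{\log N}/(M\sqrt n))$, with total variance $O(\log N/M)$.

Each $(\xi_j,\zeta_j)$ has law $\hat\pi$. Use (b) and (c) when the two sequences are close to chains, and (a) otherwise. We get
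$$
\int Y_gY_G\,d\hat\pi=\mathbb E\Big[\frac1M\sum_jY_g(\xi_j)Y_G(\zeta_j)\Big]\to0 .
$$
By (9), the empirical means of $Y_g$ and $Y_G$ tend to zero and their variances have positive limits. This proves (ii).

**Proof of statements (iii) and (iv).** We have $\varepsilon=N^{-(1-\alpha)/d}$. So $N/(n^2\varepsilon)\to0$ when $\alpha>(d+1)/(2d+1)$. Also $\Delta^2/\varepsilon\to0$ in probability when $d=1$ and $\alpha>2/3$, and when $d\ge2$ and $\alpha>1/3$.

In both statements, the corresponding form of (10) therefore gives $\mathcal E_\varepsilon(\tilde\pi)\to0$ in probability. Pass to almost surely convergent subsequences. By Theorem 2(i), every limit of $\tilde\pi$ has zero crack area and is induced by an isometry. Since $W\to0$, we conclude that $\operatorname{err}(\hat\pi)\to0$. □
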